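# Global optimality of the sparse meta-Gaussian information bottleneck

Claude

*Autonomous unpublished manuscript*

## Abstract

The sparse meta-Gaussian information bottleneck selects features through a non-convex problem whose global solution has been described only while at most two features are active. We solve this problem in every dimension for attractive models, a class that contains all totally positive Gaussian copulas. At each compression level there is exactly one stationary point, and these points form a continuous path. A greedy algorithm using $k$ features comes within $O(1/k)$ of the optimum, with no dependence on the dimension or the condition number. No nonlinear or adaptive procedure that examines one feature at a time improves on this optimum. For a scalar target we determine exactly which sign patterns guarantee optimality of this kind. For general models we show that the problem is NP-hard to approximate within any constant factor.

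## 1. Introduction

The information bottleneck (IB) compresses a random vector $X$ while preserving information about a target $Y$ (Tishby et al., 1999). It has an explicit solution for Gaussian variables (Chechik et al., 2005) and for Gaussian copulas (Rey & Roth, 2012), but that solution mixes all coordinates of $X$. Rey, Fuchs & Roth (2014) obtained a feature selection method by requiring the projection to be diagonal. The price is a concave minimisation problem. They described its global solution up to the second selected feature and proposed an interior point method for the rest of the path. They left open whether that method follows global minima. Related later work uses stagewise selection (Wieczorek & Roth, 2016). To our knowledge, no efficient global guarantee has been available for a general dependence graph.

The nearest guarantees concern other problems. Best subset regression is NP-hard (Natarajan, 1995), and greedy selection approximates it up to a factor governed by the submodularity ratio (Das & Kempe, 2011). Kelner et al. (2020) showed that greedy regression learns totally positive graphical models without condition number assumptions. For *convex* objectives, greedy methods reach error $O(1/k)$ with $k$ features (Shalev-Shwartz et al., 2010).

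In this paper we show that the difficulty of sparse IB is governed by signs. For attractive models, the problem has a single stationary point at every compression level (Theorem 3.1). It is solved by a greedy algorithm whose number of steps does not depend on the number of features (Theorem 3.2). Its solution is also optimal among adaptive encoders, including decision trees and forests (Theorem 4.1). For a scalar target, a sign pattern excludes spurious minima and better adaptive encoders if and only if no negative cycle passes through the target (Theorem 4.2). Without sign restrictions, constant-factor approximation is NP-hard (Theorem 4.3).

The main argument has two parts. For every ordering of the features, the objective is convex in the logarithms of the successive conditional variances. The feasible set need not be convex in these coordinates. However, the gradient at a stationary point determines one ordering in which the constraints can be relaxed to linear inequalities without loss.

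## 2. Information Bottleneck (IB)

**General IB.** An encoder produces a variable $T$ that is conditionally independent of $Y$ given $X$. For $\beta\ge1$, its cost is
$$\mathcal L_\beta(T)=I(X;T)-\beta I(Y;T).$$
Logarithms are natural, $h$ denotes differential entropy and $|\cdot|$ the determinant. We use $\ge$ for the entrywise order and $\succeq$ for the semidefinite order. The principal submatrix of $H$ on an index set $N$ is $H_N$.

**Sparse meta-Gaussian IB.** Passing to normal scores, we take $X\in\mathbb R^p$ and $Y\in\mathbb R^q$ jointly Gaussian, with known nonsingular covariance. Write $P=\operatorname{Cov}(X)$ and $Q=\operatorname{Cov}(X\mid Y)$. Rescaling features is harmless, so we do not insist on unit variances.

For $a\in\mathbb R_+^p$ let $A=\operatorname{diag}(a)$ and $T_a=A^{1/2}X+\xi$, where $\xi$ is independent standard Gaussian noise. Feature $i$ is selected when $a_i>0$. Put
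$$f(a)=\log|QA+I|,\qquad g(a)=\log|PA+I|.$$
Then $2I(X;T_a)=g(a)$ and $2I(Y;T_a)=g(a)-f(a)$. The problem of Rey et al. (2014) has the Lagrangian form
$$\min_{a\ge0}\ \Psi(a),\qquad \Psi(a):=2\mathcal L_\beta(T_a)=\beta f(a)-(\beta-1)g(a),\tag{1}$$
and the constrained form
$$\min_{a\ge0}\ f(a)\quad\text{s.t.}\quad g(a)\ge\kappa.\tag{2}$$
Both minima are attained, because $f$ and $g$ are coercive and
$$\Psi(a)\ge g(a)-2\beta I(X;Y).\tag{3}$$
The *information curve* is $\mathcal I(R)=\max\{I(Y;T_a):I(X;T_a)\le R\}$.

**Stationary points.** Let $P_a=(P^{-1}+A)^{-1}$ and $Q_a=(Q^{-1}+A)^{-1}$, and define
$$v_i=(P_a)_{ii},\qquad \rho_i^2=1-(Q_a)_{ii}/v_i,\qquad \gamma_i=1-\beta\rho_i^2.\tag{4}$$
Here $\rho_i^2\in[0,1)$ is the squared multiple correlation of $X_i$ with $Y$ given $T_a$. Differentiation gives $\partial_i g=v_i$ and $\partial_i\Psi=v_i\gamma_i$.

By a *stationary point* we mean a Karush–Kuhn–Tucker point. For (1), this means $\gamma_i\ge0$ for all $i$, with equality when $a_i>0$. Local minima of (1) are stationary. So are those of (2), since all partial derivatives of $g$ are positive.

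**Attractive models.** We call the model *attractive* if, after changing the signs of some features,
$$P^{-1}=J-K,\qquad Q^{-1}=J+\mu\mu^T,\tag{5}$$
where $J$ has nonpositive off-diagonal entries, $K\succeq0$, $K\ge0$ and $\mu\ge0$.

We will use a standard fact. A positive definite matrix with nonpositive off-diagonal entries has a nonnegative inverse, whose $(i,j)$ entry is positive whenever $i$ and $j$ are connected in the graph of the matrix. The class (5) contains two main families.

1. *Totally positive models, with any number of targets.* The joint precision matrix $\Theta$ of $(X,Y)$ has nonpositive off-diagonal entries (Karlin & Rinott, 1983). Take $J=\Theta_{xx}$, $K=\Theta_{xy}\Theta_{yy}^{-1}\Theta_{yx}$ and $\mu=0$. Up to signs, this includes Gaussian free fields on arbitrary graphs, latent tree models and single-factor models (Lauritzen et al., 2019).
2. *Nonnegative regression on totally positive features.* Here $P^{-1}$ has nonpositive off-diagonal entries, and $Y$ is $\mu^TX$ plus standard Gaussian noise, with $\mu\ge0$. Take $K=0$.

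## 3. Sparse IB in attractive models

Throughout this section the model is attractive.

**Theorem 3.1.** *Suppose that $X$ and $Y$ are not independent.*

1. *For every $\beta\ge1$, problem (1) has exactly one stationary point, which is its global minimiser.*
2. *For every $\kappa>0$, problem (2) has exactly one stationary point $a^*(\kappa)$, which is its global minimiser. It also solves (1) for some $\beta>1$.*
3. *The path $\kappa\mapsto a^*(\kappa)$, with $a^*(0)=0$, is continuous on $[0,\infty)$. The information curve is concave.*

In particular, the interior point method of Rey et al. (2014) returns the global solution whenever it converges to a stationary point. We prove the theorem using two lemmas.

Let $W_{ij}=-J_{ij}\ge0$ for $i\ne j$. Let $\mathcal H$ be the set of positive definite matrices with the same off-diagonal entries as $J$. This set contains $J+A$ for all $a\ge0$, and also matrices that correspond to no encoder.

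Fix an ordering of the features and write $N_k=\{k,\dots,p\}$. For $H\in\mathcal H$, put $D=H^{-1}$. Let $e^{s_k}$ be the variance of coordinate $k$ given coordinates $1,\dots,k-1$ under $\mathcal N(0,D)$. Then
$$\log|H_{N_k}|=-\sum_{i\ge k}s_i.\tag{6}$$
By (5), the objective extends to $\mathcal H$ as
$$\Psi(H)=\log|H|+(\beta-1)E(D)+\beta\log(1+\mu^TD\mu)+\text{const},\tag{7}$$
where the constant is fixed by $\Psi(J)=0$ and
$$E(D)=\sum_{n\ge1}\frac{\operatorname{tr}((KD)^n)}{n}.$$
The series equals $-\log|I-KD|$ when $H\succ K$, which includes every $H=J+A$. Otherwise it is $+\infty$. A term with coefficient zero is omitted.

**Lemma 3.1** (Convex coordinates). *For every ordering, $H\mapsto s$ is a diffeomorphism from $\mathcal H$ onto $\mathbb R^p$. Each entry of $D$ is a polynomial in $e^{s_1},\dots,e^{s_p}$ with nonnegative coefficients. The entries of $D$ and the functions $E(D)$, $\log(1+\mu^TD\mu)$ and $\Psi$ are convex in $s$.*

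*Proof.* The precision matrix of the first $k$ coordinates has last diagonal entry $e^{-s_k}$. Denote its off-diagonal entries by $-W^{(k)}_{ij}$. Taking Schur complements gives
$$W^{(p)}=W,\qquad W^{(k-1)}_{ij}=W^{(k)}_{ij}+e^{s_k}W^{(k)}_{ik}W^{(k)}_{kj}.\tag{8}$$
Thus $W^{(k)}$ depends only on $s_{k+1},\dots,s_p$. The diagonal is recovered from
$$H_{jj}=e^{-s_j}+\sum_{k>j}e^{s_k}\big(W^{(k)}_{kj}\big)^2.$$
Every $s$ gives positive elimination pivots, hence a positive definite $H$. This proves the first claim.

The regression coefficients of coordinate $k$ on its predecessors are $B_{kj}=e^{s_k}W^{(k)}_{kj}$ for $j<k$. With $B$ strictly lower triangular,
$$D=L\operatorname{diag}(e^s)L^T,\qquad L=I+B+\dots+B^{p-1}.\tag{9}$$
No subtraction occurs in (8) or (9), which proves the second claim. A nonnegative combination of exponentials of linear forms is convex, and so is its logarithm. The last claim follows from this, from $K\ge0$ and $\mu\ge0$, and from (6). □

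Subtraction-free elimination is a known device (see Fomin et al., 2016), and the logarithmic substitution is that of geometric programming (Boyd et al., 2007). It remains to handle the constraints $a\ge0$, which are the source of sparsity. We do so with a chain of sets, in the spirit of the greedy algorithm for polymatroids (Edmonds, 1970).

**Lemma 3.2** (Choice of ordering). *Let $F:\mathcal H\to\mathbb R\cup\{+\infty\}$ be convex in $s$ for every ordering. Suppose that $F$ is differentiable at $H=J+A$, where $a\ge0$, and that its gradient $G$ with respect to the diagonal of $H$ satisfies $G\ge0$. Then there are an ordering and numbers $c_1,\dots,c_p\ge0$ such that $H$ minimises*
$$H'\longmapsto F(H')-\sum_kc_k\log|H'_{N_k}|\tag{10}$$
*over $\mathcal H$. Moreover, for all $H'\in\mathcal H$,*
$$F(H')\ge F(H)+\sum_kc_k\log\frac{|H'_{N_k}|}{|J_{N_k}|}-(1+g(a))\,a^TG.\tag{11}$$
*The set $S=\{i:G_i=0\}$ can be placed first, in any prescribed order. The coefficient $c_k$ at the first index after $S$, if there is one, is then positive.*

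*Proof.* The gradient of $\log|H_N|$ is the diagonal of $(H_N)^{-1}$ on $N$, and zero elsewhere. In particular, it is strictly positive on $N$.

Start with the residual $G$ and the set $N_1$ of all features. At step $k$, the residual is nonnegative and vanishes outside $N_k$. Subtract from it the largest multiple $c_k\nabla\log|H_{N_k}|$ that leaves it nonnegative. Some feature in $N_k$ now has zero residual. Label it $k$ and remove it to form $N_{k+1}$.

The features of $S$ can be removed first, in any order, with $c_k=0$. The next coefficient is then positive. After $p$ steps,
$$G=\sum_kc_k\nabla\log|H_{N_k}|.\tag{12}$$
By (6), the function (10) is convex in the coordinates $s$ of this ordering. By (12), its gradient vanishes at $H$. Hence $H$ minimises it.

To deduce (11), let $x_1,x_2,\dots\ge0$ be the eigenvalues of $(J_N)^{-1}A_N$. Since $(J_N)^{-1}\preceq(J^{-1})_N\preceq P_N$, each satisfies $\log(1+x_j)\le g(a)$. The inequality $\log(1+x)\le x$ can be rewritten as
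$$\log(1+x)\le\big(1+\log(1+x)\big)\frac{x}{1+x}.$$
Summing over the eigenvalues gives
$$\log\frac{|H_N|}{|J_N|}\le(1+g(a))\operatorname{tr}\big(A_N(H_N)^{-1}\big)=(1+g(a))\,a^T\nabla\log|H_N|.$$
Apply this with $N=N_k$, multiply by $c_k$, and sum using (12). Together with the minimality of $H$ in (10), this gives (11). □

*Proof of Theorem 3.1.* **Part 1.** Let $a$ be stationary for (1). Apply Lemma 3.2 to $F=\Psi$, for which $a^TG=0$. For any $H'=J+A'$ with $a'\ge0$ we have $|H'_{N_k}|\ge|J_{N_k}|$. Thus (11) shows that $a$ is a global minimiser.

For uniqueness, put $M=K+\mu\mu^T$ and $S_0=\{j:M_{jj}>0\}$. Every $i\in S$ has $\rho_i^2=1/\beta$, so $\beta>1$ if $S$ is nonempty. Every $i\in S$ is also connected to $S_0$ in the graph of $W$. Otherwise $M$ would have zero rows on the component of $i$, the matrices $P_a$ and $Q_a$ would agree there, and $\rho_i$ would be zero. In Lemma 3.2, order $S$ by nonincreasing graph distance to $S_0$.

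Suppose that $a'\ne a$ is another minimiser. The sum in (11) must then vanish. Its first coefficient after $S$ is positive, so $a'$, like $a$, vanishes outside $S$. Hence both points minimise (10). It follows that $\Psi$ is affine on the segment joining their $s$-coordinates.

Let $k\in S$ be the largest index with $a_k\ne a'_k$. Along the segment, $s_k$ varies while $s_{k+1},\dots,s_p$ are constant. Therefore column $k$ of $L$, which we call $\ell$, is constant. Its entries are the regression coefficients on coordinate $k$ given the preceding coordinates:
$$\ell_k=1,\qquad \ell_{N_{k+1}}=(H_{N_{k+1}})^{-1}W_{N_{k+1},k}.$$
By our choice of ordering, all vertices after $k$ on a shortest path from $k$ to $S_0$ lie in $N_{k+1}$. So $\ell_j>0$ for some $j\in S_0$, and $\ell^TM\ell>0$.

By (9), either $\operatorname{tr}(KD)$ or $\mu^TD\mu$ contains a positive multiple of $e^{s_k}$ along the segment. Accordingly, either $E(D)$ or $\log(1+\mu^TD\mu)$ is strictly convex there. All other terms of (7) are convex, so $\Psi$ is not affine. This is a contradiction.

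**Part 2.** A stationary point of (2) is nonzero. It has a multiplier $\lambda\ge0$ with $1-\rho_i^2\ge\lambda$ for all $i$, and with equality on its support. So $0<\lambda\le1$, and complementary slackness gives $g(a)=\kappa$.

If $\lambda=1$, the positive semidefinite matrix $P_a-Q_a$ has zero diagonal. Then $P=Q$, which is excluded. Thus $a$ is stationary for (1) with $\beta=1/(1-\lambda)$, and $\Psi=\beta(f-\lambda g)$. By Part 1, every feasible $a'\ne a$ satisfies
$$f(a')>f(a)+\lambda(g(a')-\kappa)\ge f(a).$$

**Part 3.** If $\kappa_n\to\kappa$, the points $a^*(\kappa_n)$ and their multipliers are bounded. Any limit point has $g=\kappa$ and satisfies the stationarity conditions, so it equals $a^*(\kappa)$. This proves continuity.

Finally, let $\beta$ correspond to $\kappa=2R>0$. Optimality in (1) shows that $a^*(2R)$ attains $\mathcal I(R)$, and that
$$\mathcal I(R')\le\mathcal I(R)+(R'-R)/\beta\qquad\text{for all }R'\ge0.$$
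The curve has a supporting line at every $R>0$, so it is concave. □

The error term in (11) involves no dimension or condition number. This leads to an algorithm that adds at most one feature per step. It needs only $P$, $Q$ and $\beta$, and does not need the decomposition (5). We write $x^+=\max(x,0)$.

**Algorithm 1** Forward–backward sparse IB

1. Set $a=0$.
2. Repeat $k$ times:
   - Compute $v_i$ and $\gamma_i$ from (4).
   - Set $\eta=\max_i(-\gamma_i)^+$ and $\zeta=\big(\sum_ia_iv_i(\gamma_i^+)^2\big)^{1/2}$.
   - If $\eta\ge\zeta$, choose $i$ minimising $\gamma_i$ and add $\eta/(2\beta v_i)$ to $a_i$.
   - Otherwise, multiply every $a_i$ by $1-\gamma_i^+/(2\beta)$.

**Theorem 3.2.** *Algorithm 1 selects at most $k$ features and uses $O(pk^3)$ arithmetic operations. Its output satisfies*
$$\mathcal L_\beta(T_a)-\min_{a'\ge0}\mathcal L_\beta(T_{a'})\le\frac{8\beta\,(1+2\beta I(X;Y))^4}{k}.$$

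*Proof.* By the Woodbury identity, the diagonals of $P_a$ and $Q_a$ cost $O(pk^2)$ operations per step. This gives the operation count.

*Progress in one step.* Let $\delta\ge-a/2$ and $\Delta=\operatorname{diag}(\delta)$. Since $A\preceq P_a^{-1}$, the eigenvalues of $P_a\Delta$ are at least $-1/2$. On that range $\log(1+x)\ge x-x^2$. Using this for $g$, and concavity for $f$, we get
$$\Psi(a+\delta)\le\Psi(a)+\sum_iv_i\gamma_i\delta_i+\beta\operatorname{tr}\big((P_a\Delta)^2\big).$$
Both kinds of step have $\delta\ge-a/2$, because $\gamma_i\le1$.

In a forward step, the linear term is $-\eta^2/(2\beta)$ and the trace is $\eta^2/(4\beta^2)$. In a backward step, the linear term is $-\zeta^2/(2\beta)$. Put $\Omega=A^{1/2}P_aA^{1/2}\preceq I$ and $\Xi=\operatorname{diag}(\gamma^+)/(2\beta)$. The trace is then
$$\operatorname{tr}(\Omega\Xi\Omega\Xi)\le\operatorname{tr}(\Xi\Omega\Xi)=\zeta^2/(4\beta^2).$$
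Each step therefore lowers $\Psi$ by at least $\max(\eta,\zeta)^2/(4\beta)$.

*Distance from the optimum.* Let $a^*$ solve (1), and put $\Lambda=1+2\beta I(X;Y)$. Both $a^*$ and the current iterate have $\Psi\le0$. By (3), both have $g\le\Lambda-1$.

Since $\eta\le\beta-1$, the function $F=\Psi+\eta g$ extends to $\mathcal H$ as
$$(1+\eta)\log|H|+(\beta-1-\eta)E(D)+\beta\log(1+\mu^TD\mu)+\text{const}.$$
This is convex in $s$ for every ordering. Its gradient at $a$ is $G_i=v_i(\gamma_i+\eta)\ge0$.

Write $g=g(a)$. We have $\sum_ia_iv_i=\operatorname{tr}(AP_a)\le g$, so Cauchy–Schwarz gives $a^TG\le\zeta\sqrt g+\eta g$. Inequality (11) with $H'=J+A^*$ now yields
$$\Psi(a)-\Psi(a^*)\le\eta\big(g(a^*)-g\big)+(1+g)\big(\zeta\sqrt g+\eta g\big)\le\Lambda^2(\eta+\zeta).$$

Thus the gaps $e_t=\Psi(a^{(t)})-\Psi(a^*)$ satisfy $e_{t+1}\le e_t-e_t^2/(16\beta\Lambda^4)$. While they are positive, $1/e_t$ increases by at least $1/(16\beta\Lambda^4)$ per step. Hence $e_k\le16\beta\Lambda^4/k$. □

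The order $1/k$ cannot be improved by any choice of $k$ features. Take $X_i=Z+\xi_i$ and $Y=Z+\xi_0$ with independent standard Gaussians, so that $I(X;Y)\le\frac12\log2$, and take $\beta=5$. With $\tau=\sum_ia_i/(1+a_i)$,
$$\Psi(a)=\Big[\sum_i\log(1+a_i)-\tau\Big]+\psi(\tau),\qquad \psi(\tau)=\tau+\log(1+\tau)-5\log\frac{2+2\tau}{2+\tau}.$$
For fixed $\tau$ and equal weights, the bracket tends to zero as $p\to\infty$. With $k$ features it is at least $\tau^2/(2k)$. Since $\psi'(0)<0$, the limiting loss is at least a positive constant times $1/k$.

Theorem 3.2 also computes the information curve. By Theorem 3.1, for $R>0$,
$$\mathcal I(R)=\min_{\beta\ge1}\ \big(R-\min_a\mathcal L_\beta(T_a)\big)/\beta.$$
Rounding $1/\beta$ up to a grid of spacing $\varepsilon/R$ costs at most $\varepsilon$. So $\mathcal I(R)$ can be found within $\varepsilon$ in a number of operations polynomial in $p$, $R$, $I(X;Y)$ and $1/\varepsilon$.

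## 4. Limits of sparse compression

**Comparison with adaptive encoders.** Sparse IB fixes its features in advance and adds Gaussian noise to them. We now show that neither restriction costs anything in an attractive model.

Call an encoder *separable* if the law of $T$ given $X=x$ has a density $\prod_i\phi_i(x_i,t)$ with respect to a fixed σ-finite measure. Arbitrary independent channels of finite information, one per feature, have this form. So do axis-aligned decision trees and forests. More generally, consider a procedure that repeatedly chooses a feature, and a noisy or quantised measurement of it, from the answers seen so far. Its transcript is separable, because each answer contributes a likelihood factor involving only one feature.

**Theorem 4.1.** *In an attractive model, every separable encoder with $I(X;T)<\infty$ satisfies $I(Y;T)\le\mathcal I(I(X;T))$.*

Thus the guarantee of Theorem 3.2 holds against all such procedures. In distributed coding, Gaussian encoders are known to be optimal under quadratic loss for two sources (Wagner et al., 2008) and for tree models with one target (Tavildar et al., 2010). They are also optimal under logarithmic loss for conditionally independent observations (Ugur et al., 2020). Those results cover long blocks of samples. Theorem 4.1 allows arbitrary graphs and adaptive measurements, but it concerns one sample at a time, as IB does.

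The proof shows that (8) and (9) survive as inequalities for non-Gaussian laws. It uses the Knothe–Rosenblatt map, and its last step follows the transport proof of the entropy power inequality by Rioul (2017). Madiman et al. (2025) give a related entropy power inequality for log-supermodular densities, without coupling terms.

**Lemma 4.1** (Gaussian comparison). *Let $X$ have a density proportional to $\exp(\sum_{i<j}W_{ij}x_ix_j)\prod_i\phi_i(x_i)$, where $W\ge0$. Assume that its entropy and second moments are finite. Put $s_k=2h(X_k\mid X_{<k})-\log2\pi e$, and define $D$ by (8) and (9). Then, for $\mu\ge0$ and an independent standard Gaussian $Z_0$,*
$$\operatorname{Cov}(X)\ge D,\qquad 2h(\mu^TX+Z_0)\ge\log\big(2\pi e(1+\mu^TD\mu)\big).$$

*Proof. Step 1: regularisation.* First condition on the event that $|x_i|\le n$ and $\phi_i(x_i)\le n$ for all $i$. This preserves the form of the density. Each unnormalised marginal density $u_n$ increases to the corresponding marginal $u$, and
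$$|u_n\log u_n|\le u|\log u|+u\|x\|^2+e^{-\|x\|^2}.$$
Hence marginal entropies and second moments converge.

Next approximate the bounded factors almost everywhere on $[-n,n]$ by smooth, strictly positive, uniformly bounded functions. The same quantities converge by bounded convergence. In both limits, $h(\mu^TX+Z_0)$ is upper semicontinuous, because relative entropy is lower semicontinuous. We may therefore assume that the density is smooth and positive on a closed cube.

For a bounded random variable $U\ge0$, write $\operatorname{gm}(U)=\exp\mathbb E\log U$. This geometric mean is multiplicative, superadditive and at most $\mathbb EU$. Taking a conditional expectation does not decrease it.

*Step 2: one dimension.* Let $\xi$ have a smooth positive density $\omega$ on $[-n,n]$, and put $\sigma=2h(\xi)-\log2\pi e$. For a smooth nondecreasing function $u$, define
$$\mathcal Su(x)=\frac1{\omega(x)}\int_x^n\big(u(t)-\mathbb Eu(\xi)\big)\omega(t)\,dt\ \ge0.$$
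Integration by parts gives $\operatorname{Cov}(\tilde u(\xi),u(\xi))=\mathbb E[\tilde u'(\xi)\,\mathcal Su(\xi)]$ for smooth $\tilde u$. We claim that
$$\operatorname{gm}(\mathcal Su(\xi))\ge e^\sigma\operatorname{gm}(u'(\xi)).\tag{13}$$

Write $\xi=\chi(Z)$, with $\chi$ increasing and $Z$ standard Gaussian. A change of variables gives $\operatorname{gm}(\chi'(Z))=e^{\sigma/2}$. The kernel $(z,z')\mapsto\operatorname{Cov}(1_{Z>z},1_{Z>z'})$ is nonnegative and symmetric. Its integral over $z'$ is $\operatorname{Cov}(1_{Z>z},Z)$, the standard Gaussian density at $z$. It is therefore the joint density of a pair $(Z,Z')$ with standard Gaussian margins. Hoeffding's covariance identity gives
$$\mathcal Su(\chi(Z))=\chi'(Z)\,\mathbb E\big[u'(\chi(Z'))\chi'(Z')\mid Z\big].$$
Taking geometric means proves (13).

*Step 3: elimination.* Let $\pi_k$ be the density of $X_{\le k}$, and put $w^{(k)}_{ij}=\partial_i\partial_j\log\pi_k$ for $i\ne j$. For $j<k$ let $b_{kj}=\mathcal S(\partial_j\log\pi_k)$, where $\mathcal S$ is taken under the law of $X_k$ given $X_{<k}$. Differentiating $\pi_{k-1}=\int\pi_k\,dx_k$ and using the covariance formula of Step 2 gives
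$$w^{(k-1)}_{ij}=\mathbb E\big[w^{(k)}_{ij}+w^{(k)}_{ik}b_{kj}\mid X_{<k}\big].$$
Since $w^{(p)}=W$, downward induction shows that all these functions are nonnegative. Applying (13) conditionally and averaging its logarithm gives $\operatorname{gm}(b_{kj})\ge e^{s_k}\operatorname{gm}(w^{(k)}_{kj})$. Comparison with (8) then yields, by induction,
$$\operatorname{gm}(w^{(k)}_{ij})\ge W^{(k)}_{ij},\qquad \operatorname{gm}(b_{kj})\ge B_{kj}.$$

*Step 4: transport.* Generate $X$ from independent standard Gaussians by conditional quantiles, $X_k=\chi_k(Z_k;X_{<k})$. Differentiating the conditional distribution function gives $\partial\chi_k/\partial x_j=b_{kj}$. Also, $d_k=\partial\chi_k/\partial z_k$ has geometric mean $e^{s_k/2}$. The Jacobian of $Z\mapsto X$ is
$$(I+b+\dots+b^{p-1})\operatorname{diag}(d).$$
Its entries are bounded and nonnegative, and Step 3 gives
$$\operatorname{gm}(\partial_kX_i)\ge L_{ik}e^{s_k/2}.\tag{14}$$

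Let $Z^t=tZ+\sqrt{1-t^2}\,\tilde Z$, where $\tilde Z$ is an independent copy of $Z$. The Gaussian covariance identity and (14) give
$$\operatorname{Cov}(X_i,X_j)=\int_0^1\sum_k\mathbb E\big[\partial_kX_i(Z)\,\partial_kX_j(Z^t)\big]dt\ge\sum_kL_{ik}L_{jk}e^{s_k}=D_{ij}.$$

Finally, put $V=Z_0+\mu^TX(Z)$, $c_0=1$, $c_k=e^{s_k/2}(L^T\mu)_k$ and $\theta=c/\|c\|$. The function $V$ is strictly increasing in direction $\theta$. By (14), $\operatorname{gm}(\partial_\theta V)\ge\|c\|$. Conditioning on the component of $(Z_0,Z)$ orthogonal to $\theta$ and changing variables, we obtain
$$h(V)\ge\tfrac12\log2\pi e+\mathbb E\log\partial_\theta V\ge\tfrac12\log(2\pi e\|c\|^2).$$
Since $\|c\|^2=1+\mu^TD\mu$, the proof is complete. □

*Proof of Theorem 4.1.* Write $Y=CX+\text{noise}$, with noise covariance $\Sigma$. The statistic $C^T\Sigma^{-1}Y$ is sufficient for $X$. Its conditional law is $\mathcal N(MX,M)$, where $M=Q^{-1}-P^{-1}$. So $I(Y;T)$ depends on the channel from $X$ to $Y$ only through $M$. We may therefore take $Y=(U,V)$, where $U$ and $V$ are $K^{1/2}X$ and $\mu^TX$ observed in independent standard Gaussian noise. Then $\operatorname{Cov}(X\mid U)=J^{-1}$, and the chain rule gives
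$$\mathcal L_\beta(T)=I(X;T\mid U)-(\beta-1)I(U;T)-\beta I(V;T\mid U).\tag{15}$$

The case $I(X;T)=0$ is trivial. Otherwise let $a=a^*(2I(X;T))$, with its associated $\beta$. Fix the ordering that Lemma 3.2 gives for $\Psi$ at $a$. Let $H'\in\mathcal H$ have coordinates
$$s'_k=2h(X_k\mid X_{<k},U,T)-\log2\pi e,$$
and put $D'=(H')^{-1}$. By (6),
$$\log\frac{|H'_{N_k}|}{|J_{N_k}|}=2I(X_{N_k};T\mid X_{<k},U)\ge0.\tag{16}$$
Hence (11) gives $\Psi(H')\ge\Psi(a)$. It remains to prove $2\mathcal L_\beta(T)\ge\Psi(H')$.

By separability, almost every conditional law of $X$ given $(U,T)$ has the form in Lemma 4.1. Its successive conditional entropies are integrable functions of $(U,T)$. Indeed, their positive parts are controlled by second moments, and their sum is integrable because $I(X;T)<\infty$. Apply Lemma 4.1 and average, using Jensen's inequality and Lemma 3.1. This gives
$$\bar D:=\mathbb E\operatorname{Cov}(X\mid U,T)\ge D',\qquad 2I(V;T\mid U)\le\log\frac{1+\mu^TJ^{-1}\mu}{1+\mu^TD'\mu}.\tag{17}$$

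For the remaining term we use Fisher information, as in Ugur et al. (2020). Differentiating the Gaussian convolution shows that the Fisher information matrix of $U$ given $T$ has mean $I-K^{1/2}\bar DK^{1/2}\succ0$. Stam's inequality, after a linear change of variables, states that a density with Fisher information matrix $\mathcal J$ has $2h\ge\log|2\pi e\,\mathcal J^{-1}|$ (Dembo et al., 1991). By concavity of the log determinant,
$$2h(U\mid T)\ge p\log2\pi e+E(\bar D).$$
Moreover $E(\bar D)\ge E(D')$, because $K\ge0$ and $\bar D\ge D'\ge0$. Since $2h(U)=p\log2\pi e+E(J^{-1})$, we obtain
$$2I(U;T)\le E(J^{-1})-E(D').\tag{18}$$

Substituting (16) with $k=1$, (17) and (18) into (15) gives $2\mathcal L_\beta(T)\ge\Psi(H')\ge\Psi(a)$. Since $I(X;T)=I(X;T_a)$, it follows that $I(Y;T)\le I(Y;T_a)$. □

**Mixed continuous-discrete data.** For discrete margins, Rey et al. (2014) solve (2) for latent Gaussian variables. Theorems 3.1 and 3.2 apply to that problem unchanged. A separable encoder of the observed features is also a separable encoder of the latent ones, with the same $I(X;T)$. By Theorem 4.1 and data processing, the latent information curve is an upper bound for every such encoder.

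### 4.1. Models that are not attractive

Let $Y$ be scalar, scaled so that it equals $\mu^TX$ plus standard Gaussian noise. The signs of $\mu$ are now arbitrary. The *signed graph* of the model has vertices $0,1,\dots,p$. Edge $0i$ has the sign of $\mu_i$, and edge $ij$ has the sign of $-(P^{-1})_{ij}$. Zero entries give no edge. A cycle is *negative* if the product of its signs is negative.

**Theorem 4.2.** *For a signed graph $\Gamma$, the following are equivalent.*

1. *No negative cycle passes through vertex $0$.*
2. *For every model with graph $\Gamma$ and every $\beta$, all local minima of (1) are global.*
3. *For every model with graph $\Gamma$, the information curve is concave.*
4. *For every model with graph $\Gamma$, no separable encoder lies above the information curve.*

*If these conditions fail, the gap is unbounded. There are then models with graph $\Gamma$ in which a two-bit separable encoder keeps $I(Y;T)$ bounded away from zero, while $\mathcal I(R)\to0$ for every fixed $R$.*

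*Proof.* Assume condition 1. The case $\mu=0$ is trivial. Otherwise, let $C$ be the set of features lying in a block of $\Gamma$ that contains $0$. Here a block is a bridge or a maximal 2-connected subgraph.

Such a block has no negative cycle. If it had one avoiding $0$, Menger's theorem would give two paths from $0$ to that cycle, disjoint except at $0$. One of the two resulting cycles through $0$ would be negative. By Harary (1953), a signed graph without negative cycles can be made positive by changing signs at vertices. We may thus assume that all edges within $C\cup\{0\}$ are positive.

Each component of the remaining graph has at most one neighbour in $C$ and is not adjacent to $0$. Integrating these components out changes only diagonal entries of the precision matrix of $X_C$. Hence $(X_C,Y)$ is attractive.

Let $i$ belong to a component with neighbour $j\in C$. Conditional independence gives $\rho_i^2=\operatorname{Corr}(X_i,X_j\mid T_a)^2\rho_j^2$, which is less than $1/\beta$ at a stationary point. If the component has no neighbour, then $\rho_i=0$. So every stationary point is supported on $C$, and Theorem 3.1 gives condition 2.

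Given $X_C$, the components are independent, and each depends on at most one feature of $C$. Integrating their likelihood factors shows that a separable encoder of $X$ is a separable encoder of $X_C$. Also $I(X_C;T)\le I(X;T)$, and $Y$ depends on $X$ only through $X_C$. By Theorem 4.1, no such encoder exceeds the information curve of $(X_C,Y)$. The two information curves therefore coincide, and conditions 3 and 4 follow.

Conversely, let $0,1,\dots,m,0$ be a negative cycle. After sign changes, $m0$ is its only negative edge. Let $X_1\sim\mathcal N(0,\sigma^2)$. Let the increments $X_{j+1}-X_j$ for $j<m$, and all remaining features, be independent standard Gaussians. Put $Y=X_1-X_m+Z_0$. The graph of this model is the given cycle, and
$$r^2:=\max_i\operatorname{Corr}(X_i,Y)^2\le m/\sigma^2.$$
Since $\operatorname{Cov}(T_a)\succeq I$, the squared multiple correlation of $Y$ with $T_a$ is at most $r^2\operatorname{tr}(PA)\le r^2(e^{g(a)}-1)$. Thus
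$$\mathcal I(R)\le-\tfrac12\log\big(1-r^2(e^{2R}-1)\big)\tag{19}$$
whenever the right side is defined.

Take $\beta=\sigma$, with $\sigma$ large. Then $\beta r^2<1$, so $a=0$ is a strict local minimum of (1). Now choose $a_1=a_m=1$ and all other weights zero. This gives $I(X;T_a)=\log\sigma+O(1)$. The difference of the two outputs carries a positive amount of information about $Y$ that does not depend on $\sigma$. Hence $\mathcal L_\beta(T_a)<0$, and condition 2 fails. By (19), the curve has slope at most $r^2<1/\beta$ at the origin, yet it rises above the line $R/\beta$. So condition 3 fails.

For condition 4 we use the modular idea of Körner & Marton (1979), developed for Gaussian sources by Krithivasan & Pradhan (2009). Let $T$ consist of the parities of $\lfloor X_1\rfloor$ and $\lfloor X_m\rfloor$. As $\sigma\to\infty$, $X_1\bmod2$ becomes uniform in total variation. It is independent of $(X_m-X_1,Y)$.

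In the limit, given $X_m-X_1=z$, the parities agree with probability $1-\operatorname{dist}(z,2\mathbb Z)$. Given $Y$, this increment is Gaussian, with mean a nonzero multiple of $Y$. A Gaussian convolution of a nonconstant periodic function is nonconstant, so the limiting $T$ is not independent of $Y$. Lower semicontinuity gives $\liminf I(Y;T)>0$, whereas (19) gives $\mathcal I(R)\to0$.

Finally, for each $\sigma$, give the remaining edges of $\Gamma$ sufficiently small weights of the prescribed signs. The conclusions persist. Indeed, $r$ and $\mathcal L_\beta(T_a)$ are continuous in the model, $I(Y;T)$ is lower semicontinuous, and (19) holds for every model. □

With unrestricted signs, efficient global methods fail as well.

**Theorem 4.3.** *For Gaussian models with rational covariance and a scalar target, it is NP-hard to approximate $\mathcal I(R)$ within any constant factor. It is also NP-hard to approximate $\min_a\mathcal L_\beta(T_a)$ within an additive error of $1$. Both statements hold with $R$, $\beta$ and $I(X;Y)$ bounded by a polynomial in the input size.*

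*Proof.* We use a result of Bellare et al. (1993), in the form stated by Arora et al. (1997). Fix an integer $c\ge2$. Given nonempty sets $S_1,\dots,S_p\subseteq\{1,\dots,n\}$ and an integer $m\le n$, it is NP-hard to distinguish between the following cases:

- (i) some $m$ of the sets partition $\{1,\dots,n\}$;
- (ii) no collection of at most $cm$ sets covers $\{1,\dots,n\}$.

With independent standard Gaussians $Z_e$ and $\xi_i$, put
$$X_i=\sum_{e\in S_i}Z_e+\varepsilon\xi_i,\qquad Y=\sum_{e=1}^nZ_e+\varepsilon\xi_0.$$
Here $\varepsilon=(2np)^{-C}$, where $C$ is a large integer depending only on $c$. Let $t=\log(1/\varepsilon)$ and $R=\lceil mt+\frac m2\log(n+2)\rceil$.

In case (i), take $a_i=\varepsilon^{-2}$ on the partition and zero elsewhere. Then $I(X;T_a)\le R$. The sum of the selected outputs, multiplied by $\varepsilon$, estimates $Y$ with mean squared error $(2m+1)\varepsilon^2$. Hence $I(Y;T_a)\ge t-1$.

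In case (ii), take any $a$. Scan the incidence vectors of the sets in order of nonincreasing $a_i$, keeping each one that is linearly independent of those already kept. Let $\tau$ be the weight of the $(cm+1)$-th kept vector, or zero if there is none.

The Gram determinant of linearly independent integer vectors is at least one. Minkowski's determinant inequality therefore gives
$$2I(X;T_a)\ge(cm+1)\log(1+\tau).$$
The first $cm$ kept sets, or all of them if there are fewer, miss some element $e$. Every vector of weight greater than $\tau$ lies in their span, so it also misses $e$. Conditioning on all $\xi_i$ and on all $Z_{e'}$ with $e'\ne e$ gives $\operatorname{Var}(Y\mid T_a)\ge1/(1+p\tau)$. Consequently,
$$I(Y;T_a)\le\frac{I(X;T_a)}{cm+1}+\tfrac12\log\big((n+1)p\big).\tag{20}$$

Thus $\mathcal I(R)\ge t-1$ in case (i), and $\mathcal I(R)\le t/c+O(\log(2np))$ in case (ii). For large $C$ the ratio exceeds $c/2$. Since $c$ is arbitrary, the first claim follows.

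For the second claim, take $c=2$ and $\beta=2m+1$. In case (i), the minimum of $\mathcal L_\beta$ is at most $-(m+1)t+O(m\log(2np))$. In case (ii), (20) shows that it is at least $-O(m\log(2np))$. For large $C$, these bounds differ by more than $2$. Finally, $I(X;Y)\le t+\frac12\log(n+1)$, so all parameters are polynomially bounded. □

## 5. Conclusion

For attractive Gaussian copulas, the whole solution path of sparse IB is unique, continuous and free of spurious stationary points. A greedy method approaches the optimum at the best possible order in the number of selected features, and adaptive feature-wise measurements cannot improve on it. For a scalar target, negative cycles through the target are exactly the obstruction. Some restriction on the model is unavoidable unless P = NP.

For vector targets, our sign condition is sufficient, and an exact characterisation remains open. We have also taken the copula as known and have not analysed the effect of estimating it.
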